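\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\fP}{\mathfrak P}
\newcommand{\bG}{\mathbb G}
\newcommand{\sB}{\mathsf B}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rs}{\rho_\star}
\newcommand{\rg}{\rho_{\mathrm{gen}}}
\newcommand{\rt}{\rho_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
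\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{The Price of Generative World Models\\ in Offline $Q^*$ Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common design in offline reinforcement learning (RL) fits a generative model of the transitions and then solves the Bellman equation of that model. With finitely many states this design is minimax optimal. We show that with continuous states it can be polynomially suboptimal, whichever generative model is used, and we determine the exact loss in the exponent. Let the transition density be $\alpha$-H\"older, let $d_x$ and $d_a$ be the state and action dimensions, and put $d=d_x+d_a$ and $D=2d_x+d_a$. For a bounded reward fixed independently of the data, the minimax rate for $Q^*$ in the uniform norm has exponent $\alpha/(2\alpha+d)$. We prove that the best exponent attainable by planning in a Markov kernel learned without the reward is
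\[
\frac{\alpha}{2\alpha+d}-\frac{d\,(\alpha-2)_+\,(d_x-2\alpha)_+}{(2\alpha+d)\{(d+4)D+2d+4\alpha\}}.
\]
The cause is positivity. A signed kernel learned without the reward is minimax optimal, while the lower bound holds for every estimator that is monotone in the reward. For $d_a\ge2$ the same exponent governs the regret of the planned policy. We also determine the trade-off between total variation accuracy and planning accuracy. For a model that is minimax optimal in total variation, the best planning exponent is $\alpha/(2\alpha+D)$, the exponent that appears in a recent analysis of diffusion-based $Q^*$ estimation.
\end{abstract}

\section{Introduction}

A world model is a learned simulator of the environment. It is trained once on logged transitions. A reward is then supplied, and the optimal action-value function $Q^*$ is computed inside the simulator. This separation is attractive because one model serves many tasks and because conditional generative models are flexible. In finite Markov decision processes (MDPs) it also costs nothing: planning in the empirical kernel is minimax optimal in the uniform norm \citep{azar2013,agarwal2020}.

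\citet{chen2026} recently analyzed this design for continuous states and actions, with a conditional diffusion model as the simulator. For $\alpha$-H\"older densities they proved an upper bound with exponent $\rt$ and a lower bound with exponent $\rs$, where
\begin{equation}\label{eq:exponents}
\rs=\frac{\alpha}{2\alpha+d},\qquad \rt=\frac{\alpha}{2\alpha+D},\qquad d=d_x+d_a,\qquad D=2d_x+d_a.
\end{equation}
The first exponent is that of regression on the state--action space. The second is that of estimating the transition law in total variation (TV). Their gap suggests a question that is not specific to diffusion models:
\emph{what does one lose by requiring that $Q^*$ be computed inside a generative model learned without the reward?}

We answer this question for the criterion used in the finite case. The reward is an arbitrary bounded function, fixed independently of the data, and the error is measured uniformly over states. The answer is a third exponent,
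\begin{equation}\label{eq:rg}
\rg=\rs-\frac{d\,(\alpha-2)_+\,(d_x-2\alpha)_+}{(2\alpha+d)\Lambda},\qquad \Lambda=(d+4)D+2d+4\alpha.
\end{equation}
It is smaller than $\rs$ exactly when $\alpha>2$ and $d_x>2\alpha$. We call this the \emph{hard regime}.

\subsection{Contribution}

\begin{itemize}
\item We prove that no generative world model has a planning exponent better than $\rg$. There is no restriction on architecture, training or computation. The proof is a variant of Le Cam's two-point method in which stochastic domination replaces indistinguishability.
\item We construct a world model that attains $\rg$. It resamples observed next states and corrects its bias multiplicatively.
\item We find the best planning exponent at every polynomial level of TV accuracy. Prediction and planning conflict for all $\alpha$, $d_x$ and $d_a$, although the model class is correctly specified.
\end{itemize}

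\begin{theorem}[Informal]
Up to logarithmic factors, the best uniform error for $Q^*$ from $n$ transitions is $n^{-\rho}$, with $\rho$ as follows.
\begin{center}\upshape
\begin{tabular}{ll}
\toprule
Admissible procedures & Exponent $\rho$\\
\midrule
all estimators & $\rs$\\
planning in a Markov kernel learned with the reward & $\rs$\\
planning in a signed kernel learned without the reward & $\rs$\\
planning in a Markov kernel learned without the reward & $\rg$\\
\quad with TV error $n^{-\tau}$, $0<\tau\le\rt$ & $\min\{\rs,\alpha(1-2\tau)/D\}$\\
\quad with minimax TV error & $\rt$\\
\bottomrule
\end{tabular}
\end{center}
If $d_a\ge2$, the same table holds for the regret of the greedy policy.
\end{theorem}

In the hard regime, a model can thus have any two of three properties, but not all three: it can be sampled from, it is learned without the reward, and it plans at the minimax rate.

Our setting differs from that of \citet{chen2026}, who use an $L^2$ loss and rewards as smooth as the dynamics. Our lower bounds for world models do not cover that case. Remark~\ref{rem:scope} states their scope.

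\subsection{Related Work}

\paragraph{Model-based RL.}
The optimality of plug-in planning in finite MDPs is due to \citet{azar2013} and \citet{agarwal2020}; see also \citet{zurek2024}. The separations of \citet{tu2019} and \citet{sun2019} favor model-based methods. Reward-free learning is known to be more expensive when one data set must serve all rewards simultaneously \citep{jin2020}. We ask only for accuracy on each fixed reward, so that effect plays no role here. The mismatch between prediction and control was documented by \citet{lambert2020}. The arguments for value-aware or policy-aware models in \citet{farahmand2017} and \citet{dann2026} rest on misspecification of the model class. Smooth MDPs have been treated by nonnegative local averaging \citep{gordon1995,ormoneit2002} and by value regression \citep{maran2024,haussmann2026}. The exponent $\rs$ is the classical one of \citet{stone1982} and serves only as our benchmark.

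\paragraph{Diffusion RL.}
The closest work is \citet{chen2026}; \citet{cheng2026} study the same design with flow models. Rates for conditional diffusion models appear in \citet{fu2024} and \citet{tang2024}. \citet{tang2025} give minimax rates for conditional laws under H\"older integral probability metrics, including the TV exponent $\rt$. In those metrics the test function is chosen after the data, and positivity can be enforced by projection at no cost in the rate. For a test function fixed in advance, we show that it cannot.

\paragraph{Positivity and plug-in estimation.}
\citet{bickel2003} asked when one estimator can be optimal both globally and for many functionals, and \citet{cai2007} studied trade-offs between global and pointwise risk. Theorem~\ref{thm:tradeoff} is in this tradition. The threshold $\alpha=2$ reflects the saturation of positive linear operators \citep{korovkin1960}. Nonlinear positive estimators can escape saturation through a multiplicative correction of a pilot estimate \citep{jones1995,hjort1995}, and our construction borrows that device. We are not aware of an earlier result that determines how far any such device can go in the present problem.

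\subsection{Outlines}
Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:method} constructs the models, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Markov Decision Process}

To exclude boundary effects, we take the state and action spaces to be the flat unit tori $\cX=\mathbb T^{d_x}$ and $\cA=\mathbb T^{d_a}$, with $d_x,d_a\ge1$. We write $w=(x,a)$ for a state--action pair and $y$ for a next state. The discount factor $\gamma\in(0,1)$ is fixed, and $H=1/(1-\gamma)$. A \emph{reward} is a Borel function $r:\cX\times\cA\to[-1,1]$.

A \emph{kernel} $K$ assigns measurably to each $w$ a finite signed measure $K_w$ on $\cX$. We put $K_wV=\int V\,dK_w$, write $\|K_w\|$ for the total mass of $|K_w|$, and set $\|K\|=\sup_w\|K_w\|$. The kernel is \emph{Markov} if every $K_w$ is a probability measure. If $\gamma\|K\|<1$, then $Q_{K,r}$ denotes the unique bounded solution of
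\begin{equation}\label{eq:bellman}
Q_{K,r}(w)=r(w)+\gamma K_wV_{K,r},\qquad V_{K,r}(x)=\sup_a Q_{K,r}(x,a).
\end{equation}
For the true kernel $P$ we have $Q^*=Q_{P,r}$. The value of a policy $\pi$ is written $V^\pi_{P,r}$.

A \emph{greedy policy} for $Q$ selects a maximizer of $Q(x,\cdot)$ when one exists, and a $1/n$-maximizer otherwise. Measurability is understood as in \citet[Chapters 7 and 9]{bertsekas1978}. The only non-Markov kernels in which we plan are finitely supported.

For $\alpha>0$, let $m$ be the largest integer strictly below $\alpha$. The norm $\|f\|_{\cH^\alpha}$ is the maximum of the uniform norms of the derivatives of order at most $m$ and of the $(\alpha-m)$-H\"older constants of those of order $m$.

\begin{assumption}[Transition density]\label{apt:P}
The kernel $P$ belongs to the class $\fP$ of Markov kernels whose density $p(y|w)$ satisfies $B_l\le p\le B_u$ and $\|p\|_{\cH^\alpha}\le\Sigma$ on $\mathbb T^D$. Here $0<B_l<1<B_u$ and $\Sigma>1$.
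\end{assumption}

\begin{assumption}[Offline data]\label{apt:data}
The observations $(W_i,Y_i)_{i\le n}$ are i.i.d., with $Y_i\sim P_{W_i}$ given $W_i$. The pair $W_i$ has a fixed density $\mu$ with $0<\underline\mu\le\mu\le\overline\mu$.
\end{assumption}

Both assumptions are in force throughout. Our estimators use only the bounds on $\mu$, and our lower bounds hold even if $\mu$ is known.

\subsection{World Models}

\begin{definition}
An \emph{estimator} maps the data, an independent random seed and a reward $r$ to a function $\wh Q_r$, with greedy policy $\wh\pi_r$. It is \emph{monotone} if, for fixed data and seed, $r\le r'$ implies $\wh Q_r\le\wh Q_{r'}$. A \emph{world model} is a Markov kernel $\wh P$ computed from the data and the seed alone. Its estimator is $\wh Q_r=Q_{\wh P,r}$.
\end{definition}

The estimator of a world model is monotone, because value iteration in a Markov kernel preserves order. Monotonicity survives the subtraction of a reward-independent uncertainty penalty, as in \citet{yu2020}. It also survives averages, minima and maxima over ensembles of world models.

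We use the risks
\begin{align*}
\cE_Q&=\sup_{P\in\fP}\sup_r\E\|\wh Q_r-Q_{P,r}\|_\infty,&
\cE_\pi&=\sup_{P\in\fP}\sup_r\E\|V_{P,r}-V^{\wh\pi_r}_{P,r}\|_\infty,\\
\cE_\op&=\sup_{P\in\fP}\sup_{\|V\|_\infty\le1}\E\sup_w|(\wh P_w-P_w)V|,&
\cE_\TV&=\sup_{P\in\fP}\E\int\tfrac12\|\wh P_w-P_w\|\,\mu(w)\,dw.
\end{align*}
The suprema over $r$ and $V$ are outside the expectations.

\subsection{Notations}
The uniform law on $\cX$ is $U$. Constants $C$ and those in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the fixed parameters above, but not on $n$. All bounds are for large $n$, and $\wt{\mathcal O}$ and $\wt\Omega$ hide powers of $\log n$. In the hard regime we put
\[
\sigma_n=n^{-(d+6)/\Lambda},\qquad \nu_n=n\sigma_n^D .
\]
Direct calculation then gives $\rg=\{\alpha(d+2)+2d_x\}/\Lambda$ and
\begin{equation}\label{eq:balance}
\nu_n=\sigma_n^{2(d_x-2\alpha)/(d+6)},\qquad
\nu_n\sigma_n^\alpha=\bigl(n\sigma_n^d\nu_n^{d/2}\bigr)^{-1/2}=n^{-\rg}.
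\end{equation}
Thus $\nu_n$, the order of the expected number of observations in a cube of side $\sigma_n$ in $\mathbb T^D$, is polynomially small.

\section{Method}\label{sec:method}

We define each model on the grid $\bG\subset\mathbb T^d$ of mesh $1/n$ and extend it by using the nearest grid point. If a construction fails at a grid point, the model returns $U$ there.

\subsection{Local Weights}

Fix $w\in\bG$ and a bandwidth $h\le1/4$. We use two kinds of weights, both supported on $\{i:\|W_i-w\|_\infty\le h\}$. Each is the solution of least Euclidean norm to its constraints.
\begin{itemize}
\item The \emph{centered weights} satisfy $k_i\ge0$, $\sum_ik_i=1$ and $\sum_ik_i(W_i-w)=0$.
\item The \emph{polynomial weights} for a linear functional $\sB$ satisfy $\sum_i\omega_if(W_i)=\sB f$ for all polynomials $f$ of degree at most $m$ in local coordinates at $w$.
\end{itemize}
The bias of the centered weights is the functional
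\begin{equation}\label{eq:B}
\sB_wf=\sum_ik_if(W_i)-f(w).
\end{equation}
We also fix a smooth even function $\varphi$ supported in $[-1,1]^{d_x}$, with integral one and vanishing moments of orders $1,\dots,m$. We put $\varphi_\sigma=\sigma^{-d_x}\varphi(\cdot/\sigma)$.

\subsection{Optimal Bellman Operator Learning}

\paragraph{The signed model.}
Let $\sigma=(\log n/n)^{1/(2\alpha+d)}$ and let $\theta$ be a small constant. Take centered weights $k_i$ at bandwidth $\sqrt\theta\,\sigma$, and polynomial weights $\omega_i$ for $\sB_w$ at bandwidth $\sigma$. The model is $\sum_i(k_i-\omega_i)\delta_{Y_i}$. The construction fails if its norm exceeds $(1+1/\gamma)/2$.

\paragraph{The smooth model.}
Given $\sigma$, take polynomial weights $\omega_i$ for the functional $f\mapsto f(w)$ at bandwidth $\sigma$. Put $\wh p(y|w)=\sum_i\omega_i\varphi_\sigma(y-Y_i)$. This function integrates to one. The construction fails if it is negative somewhere.

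\paragraph{The reweighted model.}
This model is used in the hard regime. It needs a pilot estimate. Let $\fP_n\subset\fP$ be a finite $1/n$-net for the uniform norm on densities. The \emph{pilot} $\wt p$ is an element of $\fP_n$ closest in that norm to the smooth model with bandwidth $(\log n/n)^{1/(2\alpha+D)}$.

\begin{algorithm}[H]
\caption{Transition Kernel Learning by Reweighted Resampling}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Three batches of $\lfloor n/3\rfloor$ transitions and a small constant $c_0$.
\STATE Set $\sigma=\sigma_n$, $\theta=c_0\nu_n$ and $b=\sqrt\theta\,\sigma$. Compute $\wt p$ from the first batch.
\FOR{$w\in\bG$}
\STATE On the second batch $(W_i,Y_i)$, compute centered weights $k_i$ at bandwidth $b$.
\STATE On the third batch $(W'_i,Y'_i)$, compute polynomial weights $\omega_i$ for $\sB_w$ at bandwidth $\sigma$. Set
$\wh c(y)=\sum_i\omega_i\,\varphi_\sigma(y-Y_i')/\wt p(Y_i'|W_i')$. Fail if $\|\wh c\|_\infty>1/2$.
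\STATE Set
$\displaystyle \overline P_w=\sum_ik_i\,\frac{\wt p(Y_i|w)}{\wt p(Y_i|W_i)}\,\{1-\wh c(Y_i)\}\,\delta_{Y_i}$
and return $\wh P_w=\overline P_w/\overline P_w(\cX)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The correction $\wh c$ is very noisy, because most cubes of side $\sigma$ contain no observation. The analysis needs only that it is bounded and that its integral against each fixed function is accurate. For each of the three models, the value estimate is the solution of \eqref{eq:bellman}.

\section{Theoretical Analysis}\label{sec:theory}

The following standard lemma reduces planning to the estimation of one conditional expectation. Its second inequality goes back to \citet{singh1994}.

\begin{lemma}[Error propagation]\label{lem:prop}
If $\gamma\|K\|<1$, then
\[
\|Q_{K,r}-Q_{P,r}\|_\infty\le\frac{\gamma}{1-\gamma\|K\|}\sup_w|(K_w-P_w)V_{P,r}|.
\]
Moreover, every estimator satisfies $\cE_\pi\le H(2\cE_Q+1/n)$.
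\end{lemma}

Since $V_{P,r}$ does not depend on the data, $\cE_Q\lesssim\cE_\op$ for the signed model and for every world model.

\subsection{Error Bound for Optimal Bellman Operator Learning}

\begin{theorem}\label{thm:op}
\begin{enumerate}
\item The signed model satisfies $\cE_\op\lesssim(\log n/n)^{\rs}$. If $\alpha\le2$, it is a world model.
\item There is a constant $C_0$ such that, if $\sigma\to0$ and $n\sigma^D\ge C_0\log n$, the smooth model satisfies
\[
\cE_\op\lesssim\sigma^\alpha+\sqrt{\frac{\log n}{n\sigma^d}},\qquad
\cE_\TV\lesssim\sigma^\alpha+\sqrt{\frac{\log n}{n\sigma^D}}.
\]
\item In the hard regime, the reweighted model satisfies $\cE_\op\lesssim n^{-\rg}\sqrt{\log n}$.
\end{enumerate}
\end{theorem}

\subsection{Main Results}

We first record that neither positivity nor ignorance of the reward is costly by itself.

\begin{theorem}[Benchmark]\label{thm:bench}
Every estimator has $\cE_Q,\cE_\pi\gtrsim n^{-\rs}$. Planning in the signed model gives $\cE_Q,\cE_\pi\lesssim(\log n/n)^{\rs}$. So does planning in a Markov kernel selected with knowledge of $r$, and this kernel can also be given TV risk $\mathcal O((\log n/n)^{\rt})$, uniformly in $r$.
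\end{theorem}

\begin{theorem}[The price of a generative model]\label{thm:main}
\begin{enumerate}
\item There is a world model with $\cE_Q,\cE_\pi\lesssim n^{-\rg}\sqrt{\log n}$.
\item Every monotone estimator, and hence every world model, has $\cE_Q\gtrsim n^{-\rg}$.
\item If $d_a\ge2$, every world model has $\cE_\pi\gtrsim n^{-\rg}$.
\end{enumerate}
In the hard regime, part 2 holds for the error at any one prescribed state--action pair, and part 3 holds for the regret at any one prescribed initial state. If rewards are restricted by $\|r\|_{\cH^\beta}\le1$ for a fixed $\beta>0$, then part 2 holds in the hard regime with exponent $\rg+\beta(d+6)/\Lambda$.
\end{theorem}

\begin{remark}[Origin of the exponent]
Informally, nonnegative weights on a window of width $b$ leave noise of order $(nb^d)^{-1/2}$. On features of the density of scale $\sigma$, they also leave a bias $(b/\sigma)^2\sigma^\alpha$. Removing this bias requires negative mass $(b/\sigma)^2$. A probability measure can supply it only by lowering the weights of atoms that have another observation within distance $\sigma$, and the fraction of such atoms is $n\sigma^D$. Setting $(b/\sigma)^2=n\sigma^D$ and equating bias with noise gives \eqref{eq:balance}.
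\end{remark}

\begin{remark}[Size of the loss]
As $d_x\to\infty$ with $\alpha>2$ and $d_a$ fixed, $\rs/\rg\to2\alpha/(\alpha+2)$. For very smooth dynamics in high dimension, a world model therefore needs almost the square of the minimax sample size. For $\beta$-H\"older rewards the loss remains polynomial whenever
\[
\beta<\frac{d(\alpha-2)(d_x-2\alpha)}{(d+6)(2\alpha+d)},
\]
and the right-hand side tends to $\alpha-2$.
\end{remark}

Generative models are usually trained and analyzed for accuracy in a strong distance. The next theorem shows that this goal carries a further cost, in every regime.

\begin{theorem}[Prediction against planning]\label{thm:tradeoff}
\begin{enumerate}
\item Let $0<\tau\le\rt$ and $\rho(\tau)=\min\{\rs,\alpha(1-2\tau)/D\}$. Every world model with $\cE_\TV=\wt{\mathcal O}(n^{-\tau})$ has $\cE_Q,\cE_\pi=\wt\Omega(n^{-\rho(\tau)})$. The smooth model with $\sigma=n^{-\rho(\tau)/\alpha}$ has $\cE_\TV=\wt{\mathcal O}(n^{-\tau})$ and $\cE_Q,\cE_\pi=\wt{\mathcal O}(n^{-\rho(\tau)})$.
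\item Every world model with $\cE_\TV\to0$ has $\cE_Q,\cE_\pi\gtrsim n^{-\rho}$ for each fixed $\rho>\alpha/D$.
\end{enumerate}
\end{theorem}

\begin{remark}
We have $\rho(\rt)=\rt$. Under our criterion, the dimension $2d_x+d_a$ found by \citet{chen2026} is therefore unavoidable for any world model that is minimax optimal in TV. If $d_x>2\alpha$, then $\rg>\alpha/D$: this is immediate for $\alpha\le2$, and follows from \eqref{eq:balance} otherwise. By part 2, a world model that plans at the rate $\wt{\mathcal O}(n^{-\rg})$ is then not even uniformly consistent in TV.
\end{remark}

\begin{remark}[Scope]\label{rem:scope}
The lower bounds concern a prescribed or a worst-case state, and we make no claim for losses that average over states. They apply to the solution of the learned Bellman equation, and hence to value estimates that approximate it to a smaller order. They cannot apply to arbitrary post-processing of a kernel, since a kernel can encode the whole data set. In particular, the least-squares network fit of \citet{chen2026} is covered only insofar as it solves the learned equation.
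\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have found the exact planning exponent of reward-agnostic generative models for H\"older dynamics, both without constraints and at each polynomial level of TV accuracy. The minimax rate is recovered if the model may use negative weights or may see the reward. Three cases remain open: the exact exponent for smooth rewards, where we have only a lower bound; the regret exponent in the hard regime when $d_a=1$; and domains with boundary, where centered weights need not exist.

\appendix
\section*{Appendix}
Appendix~\ref{app:upper} proves Theorem~\ref{thm:op}. Appendix~\ref{app:tools} builds the tools for the lower bounds. Appendix~\ref{app:main} proves the main results.

\section{Bounds on Optimal Bellman Operator Learning}\label{app:upper}

Call an event \emph{likely} if its complement has probability $\mathcal O(1/n)$, uniformly over $P\in\fP$ and $\|V\|_\infty\le1$. All our models have bounded norm, so it suffices to bound their errors on likely events. Passing to the nearest grid point changes $p(y|w)$ by $\mathcal O(n^{-\min(\alpha,1)})$, which is negligible. We therefore consider only $w\in\bG$. Each concentration inequality below is combined with a union bound over these $n^d$ points.

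\subsection{Two Facts on the Design}

\begin{lemma}\label{lem:weights}
Let $h\le1/4$ and $nh^d\ge C\log n$ with $C$ large. On a likely event that depends only on the $W_i$, the following hold for all $w\in\bG$.
\begin{enumerate}
\item The centered weights exist, and $\sum_ik_i^2\lesssim(nh^d)^{-1}$.
\item Suppose $|\sB f|\le\theta$ for every monomial $f$ of degree at most $m$ in $(\cdot-w)/h$. Then the polynomial weights for $\sB$ exist, $\max_i|\omega_i|\lesssim\theta/(nh^d)$ and $\sum_i|\omega_i|\lesssim\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $z_i=(W_i-w)/h$. By Bernstein's inequality it is likely that $[-1,1]^d$ contains $\mathcal O(nh^d)$ of the $z_i$, and that each of its $2^d$ corner cubes of side $1/2$ contains $\Omega(nh^d)$ of them. The averages of the $z_i$ over these corner cubes give one point in each open orthant. No linear functional is positive on all these points, so their convex hull contains $0$. This yields feasible weights with $k_i\lesssim(nh^d)^{-1}$, which proves part 1.

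Let $Z_i$ be the vector of monomials of $z_i$ of degree at most $m$, set to zero if $\|z_i\|_\infty>1$. The matrix $G=(nh^d)^{-1}\sum_iZ_iZ_i^\top$ has an expectation whose least eigenvalue is bounded below, because $\mu\ge\underline\mu$. By Bernstein's inequality applied to its entries, it is likely that $\|G^{-1}\|\lesssim1$. The least-norm weights are $\omega_i=(nh^d)^{-1}Z_i^\top G^{-1}\mathbf b$, where $\mathbf b$ lists the values of $\sB$ on the monomials. Part 2 follows.
\end{proof}

Suppose that the centered weights have bandwidth $\sqrt\theta\,\sigma$ with $\theta\le1$. Then $\sB_w$ vanishes on affine functions, and it is at most $\theta$ in absolute value on the higher monomials in $(\cdot-w)/\sigma$. So part 2 applies to $\sB_w$ with $h=\sigma$.

\begin{lemma}\label{lem:sparse}
If $\sigma\asymp n^{-s}$ with $s>1/D$, there is a constant $J$ such that, on a likely event, no cube of side $2\sigma$ in $\mathbb T^D$ contains more than $J$ observations.
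\end{lemma}

\begin{proof}
Every such cube lies in one of $\mathcal O(\sigma^{-D})$ fixed cubes of side $4\sigma$. Each of those contains $J$ or more observations with probability at most $(Cn\sigma^D)^J$. Take $J$ large.
\end{proof}

\subsection{Proof of Theorem \ref{thm:op}}

Fix $P\in\fP$ and $\|V\|_\infty\le1$, and work on the events of Lemma~\ref{lem:weights}.

\paragraph{The signed model.}
Its norm is at most $1+C\theta$, so the construction succeeds if $\theta$ is small. The weights $k_i-\omega_i$ reproduce $f(w)$ for polynomials $f$ of degree at most $m$. The function $w\mapsto P_wV$ has $\cH^\alpha$ norm at most $\Sigma$. By Taylor's theorem the bias, conditional on the design, is $\mathcal O(\sigma^\alpha)$. By Hoeffding's inequality the fluctuation is $\mathcal O(\sqrt{\log n/(n\sigma^d)})$ on a likely event. If $\alpha\le2$, then $m\le1$, so $\omega_i=0$ and the kernel is Markov.

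\paragraph{The smooth model.}
Taylor's theorem in $y$ and in $w$ shows that the conditional mean of $\wh p(y|w)$ is $p(y|w)+\mathcal O(\sigma^\alpha)$. The summands of $\wh p(y|w)$ and their total conditional variance are $\mathcal O(1/(n\sigma^D))$. The Lipschitz constant of $\wh p(\cdot|w)$ is polynomial in $n$. Bernstein's inequality on a polynomially fine net in $y$ thus gives, on a likely event,
\begin{equation}\label{eq:supdens}
\|\wh p-p\|_\infty\lesssim\sigma^\alpha+\sqrt{\log n/(n\sigma^D)}.
\end{equation}
For large $C_0$ this is less than $B_l$, so the construction succeeds and the TV bound follows. Also $\wh P_wV=\sum_i\omega_i(\varphi_\sigma*V)(Y_i)$, and $\varphi_\sigma*V$ is bounded. Hoeffding's inequality gives the bound on $\cE_\op$.

\paragraph{The reweighted model.}
Let $\eta=(\log n/n)^{\rt}$. By \eqref{eq:supdens} it is likely that $\|\wt p-p\|_\infty\lesssim\eta$. We condition on such a first batch and on the designs of the other two batches.

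Put $q(w,y)=p(y|w)/\wt p(y|w)$. Since $\wt p\in\fP$, we have $\|q\|_{\cH^\alpha}\lesssim1$ and $\|q-1\|_\infty\lesssim\eta$. For $\alpha>2$, the interpolation inequality $\|\nabla^2f\|_\infty\lesssim\|f\|_\infty^{1-2/\alpha}\|f\|_{\cH^\alpha}^{2/\alpha}$ gives $\|\nabla^2q\|_\infty\lesssim\eta^{1-2/\alpha}$. Define
\[
\overline q(y)=\sum_ik_iq(W_i,y),\qquad c(y)=\overline q(y)-q(w,y)=\sB_wq(\cdot,y).
\]
The weights $k_i$ are nonnegative and centered, so
\begin{equation}\label{eq:c}
\|\overline q-1\|_\infty\lesssim\eta,\qquad \|c\|_\infty\lesssim b^2\eta^{1-2/\alpha}.
\end{equation}

\emph{Step 1: positivity.} Each summand of $\wh c(y)$ is $\mathcal O(\theta/(n\sigma^D))=\mathcal O(c_0)$. By Lemma~\ref{lem:sparse} it is likely that at most $J$ summands are nonzero, for all $w$ and $y$. Hence $\|\wh c\|_\infty\le1/2$ if $c_0$ is small.

\emph{Step 2: the second batch.} Condition also on a third batch for which $\|\wh c\|_\infty\le1/2$. Then $\overline P_wV$ is a sum of independent terms of size $\mathcal O(k_i)$. By Hoeffding's inequality it is likely to lie within $\mathcal O(\sqrt{\log n/(nb^d)})$ of its mean
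\[
\int V(y)\,\wt p(y|w)\{1-\wh c(y)\}\,\overline q(y)\,dy .
\]
We have $(1-\wh c)\overline q=q(w,\cdot)+c\,(1-\overline q)-(\wh c-c)\overline q$. By \eqref{eq:c}, the mean therefore equals
\begin{equation}\label{eq:mean}
P_wV+\mathcal O(b^2\eta^{2-2/\alpha})-\int F\,(\wh c-c)\,dy,\qquad F=V\,\wt p(\cdot|w)\,\overline q .
\end{equation}

\emph{Step 3: the third batch.} The function $F$ is bounded and does not depend on the $Y_i'$. Taking the expectation over the $Y_i'$,
\[
\E\,\wh c(y)=\sum_i\omega_i\{\varphi_\sigma*q(W_i',\cdot)\}(y)=\sum_i\omega_iq(W_i',y)+\mathcal O(\theta\sigma^\alpha).
\]
Replace $q(\cdot,y)$ by its Taylor polynomial of degree $m$ at $w$. This changes the last sum by $\mathcal O(\theta\sigma^\alpha)$, and it changes $\sB_wq(\cdot,y)$ by $\mathcal O(b^\alpha)$. On the polynomial the two expressions agree. Since $b^\alpha\le\theta\sigma^\alpha$, we obtain $\|\E\,\wh c-c\|_\infty\lesssim\theta\sigma^\alpha$.

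Furthermore, $\int F\,\wh c=\sum_i\omega_i(\varphi_\sigma*F)(Y_i')/\wt p(Y_i'|W_i')$. By Hoeffding's inequality, it is likely that its fluctuation is $\mathcal O(\sqrt{\log n/(n\sigma^d)})$.

\emph{Step 4: conclusion.} On a likely event,
\[
|\overline P_wV-P_wV|\lesssim\theta\sigma^\alpha+\sqrt{\log n/(nb^d)}+b^2\eta^{2-2/\alpha}.
\]
By \eqref{eq:balance}, the first two terms are $\mathcal O(n^{-\rg}\sqrt{\log n})$. For the third, note that
\[
2\Lambda-(d+6)(2\alpha+D)=(d+2)(D-2\alpha)+4d>0 .
\]
Hence $\eta^{2/\alpha}\le\sigma$, and $b^2\eta^{2-2/\alpha}\le b^2\sigma^{\alpha-1}\le\theta\sigma^\alpha$. Finally, $|\wh P_wV-\overline P_wV|\le|\overline P_w(\cX)-1|$, and the right-hand side obeys the same bound by the case $V=1$. \qed

\section{Tools for the Lower Bounds}\label{app:tools}

Throughout, $\chi:\mathbb R^d\to[0,1]$ is smooth, compactly supported in $(-1/2,1/2)^d$, and equal to $1$ on $[-1/4,1/4]^d$.

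\subsection{A Reward That Forces a Binary Decision}

Fix a state $x_0$ and actions $a\ne a^\circ$. Let $c_\gamma=(1-\gamma)/5$. For $\|V\|_\infty\le1$ and $|t|\le1$, define the reward $r=r[V,t]$ by
\[
r(x,a^\circ)=c_\gamma V(x)\ \text{ for all }x,\qquad r(x_0,a)=c_\gamma\{V(x_0)-t\},\qquad r=-1\ \text{ elsewhere}.
\]
For a Markov kernel $K$, let $K_\circ$ be the kernel $x\mapsto K_{(x,a^\circ)}$ and put
\[
\lambda^K_w=\sum_{k\ge0}\gamma^{k+1}K_wK_\circ^k,\qquad G_K(V)=\bigl(\lambda^K_{(x_0,a)}-\lambda^K_{(x_0,a^\circ)}\bigr)V .
\]
Each $\lambda_w^K$ is a nonnegative measure of mass at most $H$ that does not depend on $V$ or $t$.

\begin{lemma}\label{lem:gadget}
Let $r=r[V,t]$.
\begin{enumerate}
\item At $x_0$, the greedy policy for $Q_{K,r}$ plays $a$ if $G_K(V)>t$, and plays $a^\circ$ if $G_K(V)<t$.
\item Let $P\in\fP$ satisfy $P_{(x,a^\circ)}=U$ for all $x$. Then $G_P(V)=\gamma(P_{(x_0,a)}-U)V$. A policy that does not play an optimal action at $x_0$ has regret at least $\min\{c_\gamma|G_P(V)-t|,1/5\}$ there.
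\end{enumerate}
\end{lemma}

\begin{proof}
We have $|V_{K,r}|\le2c_\gamma H=2/5$. A pair with reward $-1$ thus has $Q_{K,r}\le-3/5$, and it is suboptimal by at least $1/5$. So a greedy policy plays $a^\circ$ off $x_0$, and plays $a$ or $a^\circ$ at $x_0$.

Let $Q^\circ$ be the action-value function under $K$ of the policy that always plays $a^\circ$. Then
\[
Q^\circ(x_0,a)-Q^\circ(x_0,a^\circ)=c_\gamma\{G_K(V)-t\}.
\]
If this is negative, $Q^\circ$ solves \eqref{eq:bellman} and $a^\circ$ is the only greedy action. If it is positive, the constant policy is not optimal, so it is not greedy. This proves part 1.

In part 2, $\lambda_w^P=\gamma P_w+\gamma^2HU$, which gives the formula for $G_P$. The state $x_0$ is almost surely never entered, so $Q_{P,r}=Q^\circ$. The regret of $\pi$ at $x_0$ is at least $V_{P,r}(x_0)-Q_{P,r}(x_0,\pi(x_0))$, and the claim follows.
\end{proof}

\subsection{A Prior for the Hard Regime}\label{sec:prior}

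\paragraph{Parameters.}
Let $1/\sigma$ be the integer nearest to $1/\sigma_n$, and put
\[
M=\sigma^{-d_x},\qquad \nu=n\sigma^D,\qquad \theta=\Gamma\nu,\qquad \kappa=c_1\sigma^\alpha,\qquad \eps=\kappa\theta,\qquad \zeta=4\overline\mu\kappa\nu .
\]
The constant $\Gamma$ is chosen large first, and then $c_1$ is chosen small. Until both are fixed, implied constants do not depend on them once $n$ is large. By \eqref{eq:balance} we have $\eps\asymp c_1\Gamma n^{-\rg}$ and
\begin{equation}\label{eq:rel}
\theta\to0,\qquad \sigma^2\log n=o(\nu),\qquad \eps^2M\nu\theta^{d/2}\asymp c_1^2\Gamma^{2+d/2},\qquad M\eps^2\to\infty .
\end{equation}

\paragraph{The random kernel.}
Let $(x_0,a_1)$ be any prescribed pair. Partition $\cX$ into $M$ cubes $I_j$ of side $\sigma$, with centers $y_j$, so that $x_0$ is a vertex. Fix a smooth nonzero $\psi:\mathbb R^{d_x}\to[0,1]$ compactly supported in $(-1/2,1/2)^{d_x}$. Put
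\[
\psi_j(y)=\psi((y-y_j)/\sigma),\qquad V_v=\sum_jv_j\psi_j\quad\text{for }v\in\{-1,1\}^M .
\]
Then $V_v(x_0)=0$, and $V_v$ is nondecreasing in $v$.

Partition $\cA$ into cubes of side $\sigma$ with centers $a_1,\dots,a_L$ and $a^\circ$, where $L=\sigma^{-d_a}-1$. Let $S_\ell$ be the cube of side $\sigma$ centered at $w_\ell=(x_0,a_\ell)$. With $z=(w-w_\ell)/\sigma$, define a low plateau and a bowl by
\[
g_\ell(w)=\theta\chi(z),\qquad g_\ell'(w)=d^{-1}\|z\|_2^2\,\chi(z).
\]
Let $u_{\ell j}$ and $u'_{\ell j}$ be independent signs. The log-odds of the value $+1$ are $0$ for $u_{\ell j}$ and $\zeta$ for $u'_{\ell j}$. Write $u_\ell=(u_{\ell j})_j$ and $u'_\ell=(u'_{\ell j})_j$. Set
\[
f(w,y)=\kappa\sum_{\ell}\{g_\ell(w)V_{u_\ell}(y)+g'_\ell(w)V_{u'_\ell}(y)\},\qquad
\overline f(w)=\int f(w,y)\,dy,
\]
and $p=1+f-\overline f$. The bumps in different cells $S_\ell\times I_j$ have disjoint supports, so $\|f\|_{\cH^\alpha}\lesssim c_1$. Hence $P\in\fP$ for small $c_1$. Moreover, $P_{(x,a)}=U$ if $a=a^\circ$ or $\|x-x_0\|_\infty\ge\sigma/2$.

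\paragraph{Poisson sampling.}
Given the signs, let $\Pi$ be a Poisson process with intensity $2n\mu(w)p(y|w)$. We run the estimator on $n$ points drawn from $\Pi$ without replacement, or on a fixed dummy sample if there are fewer than $n$. This changes the joint law of signs and sample by $o(1)$ in TV. The randomness of the draw is absorbed into the seed, which we suppress from the notation. Let $N_{\ell j}$ be the number of points in $S_\ell\times I_j$.

\medskip
The next lemma shows that $V_{u_\ell}$ is the more valuable reward at $w_\ell$. Here $Q_{P,V}$ refers to the reward $r(x,a)=V(x)$.

\begin{lemma}\label{lem:truth}
Let $\Delta=\gamma\eps\int\psi^2$ and let $\Gamma$ be large. For each $\ell$ the following holds with probability $1-o(1)$, uniformly in $\ell$. The numbers $\gamma(P_{w_\ell}-U)V$ and $Q_{P,V}(w_\ell)$ are both at least $0.9\Delta$ for $V=V_{u_\ell}$, and both at most $0.1\Delta$ for $V=V_{u'_\ell}$.
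\end{lemma}

\begin{proof}
Since $f(w_\ell,\cdot)=\eps V_{u_\ell}$, we have
\[
(P_{w_\ell}-U)V=\eps\{U(V_{u_\ell}V)-(UV_{u_\ell})(UV)\}.
\]
Here $U(V_{u_\ell}^2)=\int\psi^2$. The variables $UV_{u_\ell}$, $U(V_{u_\ell}V_{u'_\ell})$ and $UV_{u'_\ell}$ have variance at most $1/M=o(\eps^2)$. The first two are centered, and the third has mean in $[0,\zeta]$, where $\zeta=4\overline\mu\eps/\Gamma$. Chebyshev's inequality proves the claims on $\gamma(P_{w_\ell}-U)V$.

Next write $V^*=V_{P,V}$. Then $V^*=V+\gamma UV^*+e$, where $e(x)=\gamma\sup_a(P_{(x,a)}-U)V^*$. The function $e$ is $\mathcal O(\kappa)$ and vanishes outside a set of volume $\sigma^{d_x}$. Thus $U|e|=o(\eps)$, by \eqref{eq:rel} and $d_x>2$. Using $UV^*=H(UV+Ue)$ and $V(x_0)=0$, we get
\[
Q_{P,V}(w_\ell)=\gamma P_{w_\ell}V^*=\gamma(P_{w_\ell}-U)V+\gamma H\,UV+o(\eps).
\]
For large $\Gamma$, the last two terms are together at most $0.05\Delta$ in absolute value, with probability $1-o(1)$.
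\end{proof}

\subsection{The Monotone Coupling}

The data rank the two rewards in the opposite order, because the bowl exceeds the plateau except very close to $w_\ell$.

\begin{lemma}\label{lem:coupling}
Let $c_1$ be small, depending on $\Gamma$. For each $\ell$ there are a random triple $(\Pi^\ell,v,v')$ and an event $E$ with the following properties.
\begin{enumerate}
\item The laws of $(\Pi^\ell,v)$ and $(\Pi^\ell,v')$ are within $o(1)$ in TV of the laws of $(\Pi,u_\ell)$ and $(\Pi,u'_\ell)$, respectively, uniformly in $\ell$.
\item $\Prob(E)\ge0.9$, and $v\le v'$ coordinatewise on $E$.
\item $\E[(v'_j-v_j)\mathbf 1_E\mid\Pi^\ell]\lesssim\kappa(N_{\ell j}+\nu)$, where the counts refer to $\Pi^\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a product posterior.}
Define $\Pi^\ell$ like $\Pi$, except that for $w\in S_\ell$ the term $\overline f(w)$ in the intensity is replaced by its prior mean $f_0(w)$. The Kullback--Leibler (KL) divergence between Poisson processes with intensities $\lambda_1$ and $\lambda_2$ is at most $\int(\lambda_1-\lambda_2)^2/\lambda_2$. Since $\operatorname{Var}\overline f(w)\le2\kappa^2/M$, the replacement changes the joint law of signs and points by
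\[
\mathcal O(n\sigma^d\kappa^2/M)=\mathcal O(\nu\kappa^2)=o(1)
\]
in KL divergence, and hence by $o(1)$ in TV.

The pair $(u_{\ell j},u'_{\ell j})$ now affects only the cell $S_\ell\times I_j$, and no other sign affects that cell. Given $\Pi^\ell$, these pairs are therefore independent over $j$. The likelihood of the value $(s,s')$ is proportional to
\[
e^{-sT-s'T'}\prod_i\{1-f_0(W_i)+se_i+s'e_i'\}.
\]
The product runs over the points in the cell, and
\[
e_i=\kappa g_\ell(W_i)\psi_j(Y_i),\qquad T=2n\kappa\iint\mu\,g_\ell\,\psi_j .
\]
The quantities $e_i'$ and $T'$ are defined in the same way from $g'_\ell$. We have $0\le e_i,e_i'\le\kappa$ and $0\le2T,2T'\le\zeta$.

\emph{Step 2: comparison of log-odds.}
Let $\Theta_j$ and $\Theta'_j$ be the posterior log-odds of $u_{\ell j}=1$ and of $u'_{\ell j}=1$. Each lies between the two conditional log-odds obtained by fixing the other sign. For $B\in[0.9,1.1]$ and $0\le e\le0.05$ we have $e\le\log\frac{B+e}{B-e}\le3e$. Hence
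\[
-\zeta\le\Theta_j\le3\sum_ie_i,\qquad \sum_ie_i'\le\Theta_j'\le\zeta+3\sum_ie_i' .
\]
Call a point \emph{near} if $\|z\|_2^2<3d\theta$, and let $N_j^{\rm near}$ count the near points in the cell. We have $3e_i\le e'_i$ at a point that is not near, and $e_i\le\eps$ at every point. Therefore
\begin{equation}\label{eq:odds}
\Theta_j-\Theta'_j\le3\eps N_j^{\rm near},\qquad \Theta'_j-\Theta_j\le2\zeta+3\kappa N_{\ell j}.
\end{equation}

\emph{Step 3: the coupling.}
Given $\Pi^\ell$, let $v$, $v'$ and $v''$ each have independent coordinates, with log-odds $\Theta_j$, $\Theta'_j$ and $\min(\Theta_j,\Theta'_j)$, respectively. Part 1 holds by Step 1.

Couple $v''\le v'$ coordinatewise. The logistic function is $1/4$-Lipschitz, so \eqref{eq:odds} gives
\[
\E[v'_j-v''_j\mid\Pi^\ell]\lesssim\kappa(N_{\ell j}+\nu).
\]
Couple $v$ with $v''$ maximally, and let $E=\{v=v''\}$. Then $v\le v'$ on $E$, and part 3 holds.

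It remains to bound $\Prob(E^c)$. Two sign laws whose log-odds differ by $x$ have KL divergence at most $x^2/8$. Given the signs, $N_j^{\rm near}$ is Poisson with mean $\mathcal O(\nu\theta^{d/2})=o(1)$. The inequalities of Pinsker and Jensen, together with \eqref{eq:odds} and \eqref{eq:rel}, give
\[
\Prob(E^c)^2\lesssim\eps^2\sum_j\E(N_j^{\rm near})^2\lesssim\eps^2M\nu\theta^{d/2}\lesssim c_1^2\Gamma^{2+d/2}.
\]
Thus $\Prob(E^c)\le0.1$ when $c_1$ is small.
\end{proof}

\section{Main Results}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:prop}]
Subtracting the two Bellman equations gives
\[
Q_{K,r}(w)-Q_{P,r}(w)=\gamma K_w(V_{K,r}-V_{P,r})+\gamma(K_w-P_w)V_{P,r}.
\]
Since $\|V_{K,r}-V_{P,r}\|_\infty\le\|Q_{K,r}-Q_{P,r}\|_\infty$, the first claim follows. At each state, the action of $\wh\pi_r$ falls short of the supremum of $Q_{P,r}$ by at most $2\|\wh Q_r-Q_{P,r}\|_\infty+1/n$. Summing these losses with discounting gives the second claim.
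\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bench}]
Fix $x_0$ and $a\ne a^\circ$. Let $V(y)=\cos(2\pi y_1)$, $h=n^{-1/(2\alpha+d)}$ and
\[
p_\pm(y|w)=1\pm c\,h^\alpha\chi\bigl((w-(x_0,a))/h\bigr)V(y).
\]
For a small constant $c$, both kernels lie in $\fP$. The two sample laws have KL divergence $\mathcal O(c^2)$, so their TV distance is at most $1/2$. By Lemma~\ref{lem:gadget}, the reward $r[V,0]$ has different optimal actions at $x_0$ under the two kernels, and a wrong action costs $\Omega(h^\alpha)$. Hence $\cE_\pi\gtrsim n^{-\rs}$, and Lemma~\ref{lem:prop} gives the same bound for $\cE_Q$.

The upper bound for the signed model $K$ follows from Theorem~\ref{thm:op} and Lemma~\ref{lem:prop}. For the last claim, select $P'\in\fP_n$ to minimize
\[
(n/\log n)^{\rt}\,\|p'-\wt p\|_\infty+(n/\log n)^{\rs}\,\|Q_{P',r}-Q_{K,r}\|_\infty .
\]
At the net point nearest to $P$, this objective has bounded expectation, by \eqref{eq:supdens} and Lemma~\ref{lem:prop}. The minimum therefore has bounded expectation too. The triangle inequality completes the proof.
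\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part 1.} Apply Theorem~\ref{thm:op} and Lemma~\ref{lem:prop}. If $\alpha\le2$, use the signed model, which is then Markov. If $d_x\le2\alpha$, use the smooth model with $\sigma=(C_0\log n/n)^{1/(2\alpha+d)}$, which satisfies $n\sigma^D\ge C_0\log n$. In the hard regime, use the reweighted model.

Outside the hard regime, parts 2 and 3 follow from Theorem~\ref{thm:bench}. In the hard regime we use the prior of Section~\ref{sec:prior}. The seed is independent of the coupling and is the same for both rewards.

\emph{Part 2.} Let $s=1$ for bounded rewards. For $\beta$-H\"older rewards, let $s$ be a small multiple of $\sigma^\beta$, so that $\|sV_v\|_{\cH^\beta}\le1$. Note that $Q_{P,sV}=sQ_{P,V}$. Put
\[
F(\Pi,v)=s^{-1}\wh Q_{sV_v}(w_1).
\]
The estimator is monotone, so $F$ is nondecreasing in $v$. Apply Lemma~\ref{lem:coupling} with $\ell=1$. On $E$, at least one of $F(\Pi^1,v)\le\Delta/2$ and $F(\Pi^1,v')>\Delta/2$ holds. Hence
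\[
\Prob\{F(\Pi,u_1)\le\Delta/2\}+\Prob\{F(\Pi,u'_1)>\Delta/2\}\ge0.9-o(1).
\]
By Lemma~\ref{lem:truth}, for one of the rewards $sV_{u_1}$ and $sV_{u'_1}$, the error at $w_1$ is at least $0.4s\Delta$ with probability at least $0.4$. The kernel and the reward are both functions of the signs, which are drawn before the data. The worst-case risk is therefore at least $0.16s\Delta\asymp s\,n^{-\rg}$. This proves part 2 and its H\"older version.

\emph{Part 3.} Let $\wh P$ be a world model, and put $\lambda^\circ=\lambda^{\wh P}_{(x_0,a^\circ)}$. This measure does not depend on $\ell$. Define $Z_\ell=\sum_j(\lambda^\circ\psi_j)N_{\ell j}$. Since $\sum_j\lambda^\circ\psi_j\le H$,
\[
\sum_\ell Z_\ell\le H\max_j\sum_\ell N_{\ell j}.
\]
Given the signs, each $\sum_\ell N_{\ell j}$ is Poisson with mean $\mathcal O(L\nu)$. An exponential moment bound shows that the maximum has expectation $\mathcal O(L\nu+\log M)$. We can thus fix a nonrandom $\ell$ with
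\begin{equation}\label{eq:Z}
\E Z_\ell\lesssim\nu+\sigma^{d_a}\log n\lesssim\nu .
\end{equation}
The last step uses $d_a\ge2$ and \eqref{eq:rel}.

Apply Lemma~\ref{lem:coupling} with this $\ell$, compute $\wh P$ from $\Pi^\ell$, and use Lemma~\ref{lem:gadget} with $a=a_\ell$. Define two events:
\begin{itemize}
\item $B$: the planned policy for $r[V_v,2\Delta/3]$ does not play $a_\ell$ at $x_0$;
\item $B'$: the planned policy for $r[V_{v'},\Delta/3]$ does not play $a^\circ$ at $x_0$.
\end{itemize}
On $E\setminus(B\cup B')$ we have
\[
\Delta/3\le G_{\wh P}(V_v)-G_{\wh P}(V_{v'})\le\lambda^\circ(V_{v'}-V_v),
\]
because $\lambda^{\wh P}_{w_\ell}$ is nonnegative and $V_v\le V_{v'}$. By the conditional Markov inequality and part 3 of Lemma~\ref{lem:coupling},
\[
\Prob\{E\setminus(B\cup B')\}\le\E\min\{1,C(Z_\ell+\nu)/\theta\}.
\]
Here $Z_\ell$ is computed from $\Pi^\ell$. The integrand is bounded, so we may replace $\Pi^\ell$ by $\Pi$ at a cost $o(1)$. By \eqref{eq:Z} the right-hand side is then $\mathcal O(1/\Gamma)+o(1)$, which is at most $0.1$ for large $\Gamma$. Thus $\Prob(B)+\Prob(B')\ge0.8$.

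By part 1 of Lemma~\ref{lem:coupling}, the same inequality holds up to $o(1)$ for the rewards $r[V_{u_\ell},2\Delta/3]$ and $r[V_{u'_\ell},\Delta/3]$ under the original law. By Lemmas~\ref{lem:gadget} and~\ref{lem:truth}, with probability $1-o(1)$ their optimal actions at $x_0$ are $a_\ell$ and $a^\circ$, respectively, and any other action costs at least $c_\gamma\Delta/5$. The worst-case expected regret at $x_0$ is therefore $\Omega(\Delta)=\Omega(n^{-\rg})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
\emph{Upper bound.} The bandwidth $\sigma=n^{-\rho(\tau)/\alpha}$ satisfies $n\sigma^D\ge n^{2\tau}$ and $n\sigma^{2\alpha+d}\ge1$. Also $\rho(\tau)\ge\rt\ge\tau$. The claim follows from Theorem~\ref{thm:op} and Lemma~\ref{lem:prop}.

\emph{A prior.} By Lemma~\ref{lem:prop}, it suffices to bound $\cE_\pi$ from below. Let $1/\sigma$ be a large even integer, and let $\kappa=c\sigma^\alpha$ with $c$ small. Define $\psi_j$ and $V_v$ as before, but now with a nonzero bump satisfying $|\psi|\le1$ and $\int\psi=0$. Let $\cA_0$ be the half of $\cA$ with first coordinate in $[0,1/2]$. Partition $\cX\times\cA_0$ into cubes of side $\sigma$ with centers $w_\ell$, and put $\chi_\ell(w)=\chi((w-w_\ell)/\sigma)$. With independent uniform signs, set
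\[
p(y|w)=1+\kappa\sum_{\ell,j}u_{\ell j}\chi_\ell(w)\psi_j(y).
\]
Then $P\in\fP$. Given the $n$ observations, the signs are independent, with log-odds
\[
\Theta_{\ell j}=\sum_{i\le n}\log\frac{1+\kappa\chi_\ell(W_i)\psi_j(Y_i)}{1-\kappa\chi_\ell(W_i)\psi_j(Y_i)} .
\]

\emph{Claim.} Suppose that $\max_{\ell,j}|\Theta_{\ell j}|\le\kappa m_n$ with probability $1-o(1)$, for numbers $m_n$ with $(\cE_\TV+\kappa)m_n\to0$. Then $\cE_\pi\gtrsim\sigma^\alpha$.

To prove the claim, note that $\E\int\|\wh P_w-U\|\,dw\lesssim\cE_\TV+\kappa$, where the expectation includes the prior. Draw $(x_0,a)$ uniformly from $\bigcup_\ell\{\chi_\ell=1\}$, and draw $a^\circ$ independently and uniformly from $\cA\setminus\cA_0$. Both $(x_0,a)$ and $(x_0,a^\circ)$ have bounded densities. So there are nonrandom $x_0$, $a$, $a^\circ$ and $\ell$, with $\chi_\ell(x_0,a)=1$, such that
\[
Z=\|\wh P_{(x_0,a)}-\wh P_{(x_0,a^\circ)}\|\quad\text{satisfies}\quad \E Z\lesssim\cE_\TV+\kappa .
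\]
The signed measure that defines $G_{\wh P}$ has norm at most $HZ$. For the true kernel, $G_P(\pm V_{u_\ell})=\pm\Delta$, where now $\Delta=\gamma\kappa\int\psi^2$.

Given the data, let $v$ and $v'$ have the posterior laws of $u_\ell$ and $-u_\ell$, coupled maximally in each coordinate. Then $v_j\ne v_j'$ with conditional probability at most $|\Theta_{\ell j}|/2$. Hence
\[
\E\bigl[\,|G_{\wh P}(V_v)-G_{\wh P}(V_{v'})|\bigm|\text{data, seed}\bigr]\le HZ\max_j|\Theta_{\ell j}| .
\]
By Markov's inequality, $G_{\wh P}(V_v)-G_{\wh P}(V_{v'})\ge\Delta$ has probability $o(1)$. By Lemma~\ref{lem:gadget}, this inequality must hold if the planner plays $a$ for $r[V_v,\Delta/2]$ and $a^\circ$ for $r[V_{v'},-\Delta/2]$. So the probabilities of a wrong action for the rewards $r[V_{u_\ell},\Delta/2]$ and $r[-V_{u_\ell},-\Delta/2]$ sum to at least $1-o(1)$. A wrong action costs at least $c_\gamma\Delta/2$, which proves the claim.

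\emph{Part 1.} Let $\cE_\TV\lesssim\delta=n^{-\tau}\log^kn$ with $k\ge0$. Choose $\sigma$ so that $\nu=n\sigma^D\asymp(\delta\log n)^{-2}$. Then $\nu\ge\log n$. Since $\tau\le\rt$, we also have $\kappa\lesssim n^{-\rt}\le\delta$ and $\kappa^2\nu\lesssim1$.

Given the signs, the summands of $\Theta_{\ell j}$ are i.i.d.\ and bounded by $3\kappa$. Their variance is $\mathcal O(\kappa^2\sigma^D)$. So is their mean, because $\int\psi=0$. By Bernstein's inequality and a union bound, we may take $m_n=C\sqrt{\nu\log n}$. Then $\delta m_n\to0$, and the claim gives $\cE_\pi=\wt\Omega(n^{-\alpha(1-2\tau)/D})$. Together with Theorem~\ref{thm:bench}, this proves part 1.

\emph{Part 2.} By Theorem~\ref{thm:bench} we may assume $\rho<\rs$. Take $\sigma\asymp n^{-\rho/\alpha}$. By Lemma~\ref{lem:sparse} we may take $m_n=3J$. Since $\cE_\TV+\kappa\to0$, the claim gives $\cE_\pi\gtrsim n^{-\rho}$.
\end{proof}

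\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2020)]{agarwal2020}
Agarwal A, Kakade S, Yang LF (2020) Model-based reinforcement learning with a generative model is minimax optimal. In: Conference on Learning Theory.

\bibitem[Azar et~al.(2013)]{azar2013}
Azar MG, Munos R, Kappen HJ (2013) Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning 91.

\bibitem[Bertsekas and Shreve(1978)]{bertsekas1978}
Bertsekas DP, Shreve SE (1978) Stochastic Optimal Control: The Discrete-Time Case. Academic Press.

\bibitem[Bickel and Ritov(2003)]{bickel2003}
Bickel PJ, Ritov Y (2003) Nonparametric estimators which can be ``plugged-in''. Annals of Statistics 31.

\bibitem[Cai et~al.(2007)]{cai2007}
Cai TT, Low MG, Zhao LH (2007) Trade-offs between global and local risks in nonparametric function estimation. Bernoulli 13.

\bibitem[Chen et~al.(2026)]{chen2026}
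Chen X, Jiao Y, Kang L, Yang JZ, Zhong C (2026) Offline deep $Q^*$ estimation with diffusion models. arXiv:2608.14401.

\bibitem[Cheng et~al.(2026)]{cheng2026}
Cheng H, Jiao Y, Kang L, Yang JZ, Zhong C (2026) Conditional flow models for offline maximum entropy reinforcement learning. arXiv:2610.32125.

\bibitem[Dann et~al.(2026)]{dann2026}
Dann C, Mansour Y, Mohri M (2026) Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032.

\bibitem[Farahmand et~al.(2017)]{farahmand2017}
Farahmand AM, Barreto A, Nikovski D (2017) Value-aware loss function for model-based reinforcement learning. In: Artificial Intelligence and Statistics.

\bibitem[Fu et~al.(2024)]{fu2024}
Fu H, Yang Z, Wang M, Chen M (2024) Unveil conditional diffusion models with classifier-free guidance: a sharp statistical theory. arXiv:2403.11968.

\bibitem[Gordon(1995)]{gordon1995}
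Gordon GJ (1995) Stable function approximation in dynamic programming. In: International Conference on Machine Learning.

\bibitem[Hau{\ss}mann et~al.(2026)]{haussmann2026}
Hau{\ss}mann M, \c{C}elikok MM, Kandemir M (2026) Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates. arXiv:2605.05791.

\bibitem[Hjort and Glad(1995)]{hjort1995}
Hjort NL, Glad IK (1995) Nonparametric density estimation with a parametric start. Annals of Statistics 23.

\bibitem[Jin et~al.(2020)]{jin2020}
Jin C, Krishnamurthy A, Simchowitz M, Yu T (2020) Reward-free exploration for reinforcement learning. In: International Conference on Machine Learning.

\bibitem[Jones et~al.(1995)]{jones1995}
Jones MC, Linton O, Nielsen JP (1995) A simple bias reduction method for density estimation. Biometrika 82.

\bibitem[Korovkin(1960)]{korovkin1960}
Korovkin PP (1960) Linear Operators and Approximation Theory. Hindustan Publishing.

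\bibitem[Lambert et~al.(2020)]{lambert2020}
Lambert N, Amos B, Yadan O, Calandra R (2020) Objective mismatch in model-based reinforcement learning. In: Learning for Dynamics and Control.

\bibitem[Maran et~al.(2024)]{maran2024}
Maran D, Metelli AM, Papini M, Restelli M (2024) Projection by convolution: optimal sample complexity for reinforcement learning in continuous-space MDPs. In: Conference on Learning Theory.

\bibitem[Ormoneit and Sen(2002)]{ormoneit2002}
Ormoneit D, Sen \'S (2002) Kernel-based reinforcement learning. Machine Learning 49.

\bibitem[Singh and Yee(1994)]{singh1994}
Singh SP, Yee RC (1994) An upper bound on the loss from approximate optimal-value functions. Machine Learning 16.

\bibitem[Stone(1982)]{stone1982}
Stone CJ (1982) Optimal global rates of convergence for nonparametric regression. Annals of Statistics 10.

\bibitem[Sun et~al.(2019)]{sun2019}
Sun W, Jiang N, Krishnamurthy A, Agarwal A, Langford J (2019) Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. In: Conference on Learning Theory.

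\bibitem[Tang et~al.(2024)]{tang2024}
Tang R, Lin L, Yang Y (2024) Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. arXiv:2409.20124.

\bibitem[Tang and Yang(2025)]{tang2025}
Tang R, Yang Y (2025) Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504.

\bibitem[Tu and Recht(2019)]{tu2019}
Tu S, Recht B (2019) The gap between model-based and model-free methods on the linear quadratic regulator: an asymptotic viewpoint. In: Conference on Learning Theory.

\bibitem[Yu et~al.(2020)]{yu2020}
Yu T, Thomas G, Yu L, Ermon S, Zou J, Levine S, Finn C, Ma T (2020) MOPO: model-based offline policy optimization. In: Advances in Neural Information Processing Systems.

\bibitem[Zurek and Chen(2024)]{zurek2024}
Zurek M, Chen Y (2024) The plug-in approach for average-reward and discounted MDPs: optimal sample complexity analysis. arXiv:2410.07616.

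\end{thebibliography}
\end{document}
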